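\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\conf}{\operatorname{conf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{How Many Itemsets Can Maximum Entropy Report?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pagh and St\"ockel estimate the frequency of a triple of items by maximum entropy from its singleton and pair frequencies, and report the triples whose estimate reaches a threshold $\Delta$. Every triple gets a model of its own, so nothing forces the estimates to add up. How many triples can be reported?

If transactions have at most $L$ items, then $\bigO(L^3/\Delta)$ triples are frequent, and the Kruskal--Katona bound on candidate patterns shows that $\bigO(L^3/\Delta^{3/2})$ are reported. We prove that the worst case, for $L\ge 2$ and small $\Delta$, is $\Theta(L^3/\Delta^{4/3})$. The lower bound uses exact input frequencies and counts only triples that never occur.

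More generally, we find the exact exponent for itemsets of any fixed size $z$, estimated from their subsets of size at most $d$, where $2\le d<z$. For $d=z-1$ the exponents are $\frac43,\frac54,\frac65,\frac{13}{11},\frac{73}{63},\dots$, by a formula that depends on $z$ modulo $4$. Given the frequent itemsets of size at most $d$, the reported itemsets can be listed in a worst-case optimal number of steps, counting a test of one estimate as a step. For $d=z-1$ we also find the worst-case total absolute error on $n$ items when $n/L$ is large. For triples it is $\Theta(L^{5/2}\sqrt n)$, against $\bigO(L^3)$ for the independence estimate.
\end{abstract}

\section{Introduction}\label{sec:int}

Maximum entropy (maxent) can assign a frequency to a set of items that has never been observed, using only the frequencies of its subsets. Pagh and St\"ockel~\cite{PS} studied this estimator for triples. For a triple that is rare compared to the other combinations of its three items, they showed that the estimate tolerates small input errors and is close to an explicit formula. They also used it for mining: go through all triples of the $n$ items, in time $\bigO(n^3)$, and report those whose estimate reaches a threshold.

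Their theorem concerns one triple. Mining concerns all triples at once, and here the estimator lacks a basic property of true frequencies. A transaction with $L$ items contains $\binom L3$ triples, so true triple frequencies sum to at most $\binom L3$. Maxent estimates come from a separate distribution for each triple and need not respect this budget. We ask:
\emph{How many itemsets can maximum entropy declare frequent, and how much work does it take to find them?}
The answer limits any guarantee on false positives, total error or running time that could be added to the results of~\cite{PS}.

\subsection{Motivating example}\label{sec:example}

{\bf Two-word queries.}
Take $100$ disjoint topics of $101$ words each, and a query log in which every pair of words from a common topic is asked exactly once. There are $505{,}000$ queries, every word occurs $100$ times, and no triple occurs. For three words from one topic, the maxent estimate $\tau$ of the number of occurrences solves
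\[ \tau\,(98+\tau)^3=(1-\tau)^3\,(504{,}703-\tau), \]
which gives $\tau\approx 0.24$. For a single triple this looks like a harmless error. However, there are $16{,}665{,}000$ such triples. Together they are predicted to occur about $3.9$ million times, or nearly eight triples in each query of two words.

We will see that logs of this kind, with about as many topics as words per topic, are the worst case for triples up to a constant factor. For larger itemsets we need two different constructions, and which one is extremal depends on the size.

\subsection{Our results}\label{sec:results}

{\bf Problem definition.}
Let $I$ be a set of $n$ items. A data set is a nonempty finite multiset of subsets of $I$, called transactions. It is \emph{$L$-bounded} if each transaction has at most $L$ items. The frequency $\theta_S$ is the fraction of transactions that contain $S$.

Fix integers $2\le d<z$. For an itemset $X$ of size $z$, let $p_X$ be the distribution of largest entropy on the subsets of $X$ subject to
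\[ \sum_{T:\,S\subseteq T\subseteq X}p_X(T)=\theta_S\qquad\text{for all }S\subset X\text{ with }|S|\le d . \]
The \emph{maxent estimate} is $\theta^m_X=p_X(X)$. For a threshold $\Delta\in(0,1]$, we say that $X$ is \emph{reported} if $\theta^m_X\ge\Delta$. The estimator described in~\cite{PS} is the case $d=z-1$, and the main case there is $z=3$. Sums over $X$ range over all itemsets of size $z$. Unless stated otherwise, implied constants depend only on $z$.

{\bf Our contribution.}
We determine the largest possible number of reported itemsets up to a constant factor. Put $h=z-d$, and for $1\le j\le d$ let
\begin{equation}\label{eq:b}
b_j=-\sum_{r=d+1}^{z}\ \prod_{\substack{1\le i\le d\\ i\ne j}}\frac{r-i}{j-i},\qquad B_j=b_1+\dots+b_j .
\end{equation}
The exponent is
\begin{equation}\label{eq:alpha}
\alpha=\alpha(z,d)=\max\left\{\ \max_{j:\,b_j>0}\frac{z\,b_j}{d\,b_j+h},\ \ \max_{j:\,B_j>0}\frac{zB_j+jh}{dB_j+jh}\ \right\}.
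\end{equation}
It always satisfies $1<\alpha<z/d$, and $\alpha(3,2)=4/3$.

\begin{theorem}\label{thm:main}
Fix $2\le d<z$ and let $L\ge d$.
\begin{enumerate}
\item[(a)] Every $L$-bounded data set satisfies $\sum_X(\theta^m_X)^{\alpha}=\bigO(L^z)$. Hence $\bigO(L^z\Delta^{-\alpha})$ itemsets are reported.
\item[(b)] For every $\Delta$ below a positive constant depending only on $z$, there is an $L$-bounded data set in which $\Omega(L^z\Delta^{-\alpha})$ itemsets of frequency zero are reported.
\item[(c)] Given the itemsets of size at most $d$ and frequency at least $\Delta$ in an $L$-bounded data set, with their frequencies, all reported itemsets can be listed in $\bigO(L^z\Delta^{-\alpha})$ steps. A step is an arithmetic operation, a dictionary access, or a test of $\theta^m_X\ge\Delta$ for one $X$.
\end{enumerate}
\end{theorem}

At most $\binom Lz/\Delta$ itemsets of size $z$ can be frequent in an $L$-bounded data set. By (b), the false positives alone can exceed this number by a factor of order $\Delta^{1-\alpha}$. This happens with exact input frequencies, so more data does not remove the effect. Part (c) replaces the scan over all $\binom nz$ itemsets by a procedure whose bound does not involve $n$. By (b) that bound is optimal in the worst case, since the output can be as long.

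The exponent has a closed form for the two most common estimators. \Cref{tab:alpha} lists small cases.

\begin{corollary}\label{cor:closed}
For $z\ge3$ we have $\alpha(z,2)=\frac{z-1}{2}+\frac1z$. With $W=\binom{z-1}{\lfloor (z-1)/2\rfloor}$,
\[
\alpha(z,z-1)=
\begin{cases}
\dfrac{zW}{(z-1)W+1} & \text{if } z\equiv1\pmod 4,\\[3mm]
1+\dfrac{W}{(z-1)(W+1)} & \text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|ccccccc|}
\hline
$z$ & $3$ & $4$ & $5$ & $6$ & $7$ & $8$ & $9$\\
\hline
Candidates, $d=z-1$ & $3/2$ & $4/3$ & $5/4$ & $6/5$ & $7/6$ & $8/7$ & $9/8$\\
$\alpha(z,z-1)$ & $4/3$ & $5/4$ & $6/5$ & $13/11$ & $73/63$ & $41/36$ & $210/187$\\
\hline
Candidates, $d=2$ & $3/2$ & $2$ & $5/2$ & $3$ & $7/2$ & $4$ & $9/2$\\
$\alpha(z,2)$ & $4/3$ & $7/4$ & $11/5$ & $8/3$ & $22/7$ & $29/8$ & $37/9$\\
\hline
\end{tabular}
\medskip
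\caption{Exponents of $1/\Delta$ in the bound on candidate patterns~\cite{GGV} and in the tight bound of \Cref{thm:main}. The pattern $(z+1)/z$ in the second row stops at $z=5$.}\label{tab:alpha}
\end{table}

The same method gives the total error of the estimator of~\cite{PS}.

\begin{theorem}\label{thm:error}
Fix $z\ge3$ and $d=z-1$. Let $b^*=\max\{2,\max_{i\text{ even}}\binom{z-1}{i}\}$ and $\beta=1-1/b^*$. Suppose that $L\ge d$ and that $n/L$ exceeds a constant depending only on $z$. Then the worst case of $\sum_X|\theta^m_X-\theta_X|$ over $L$-bounded data sets on $n$ items is
\[ \Theta\big(L^z\,(n/L)^{\beta}\big). \]
For triples this is $\Theta(L^{5/2}\sqrt n)$.
\end{theorem}

The two baselines in~\cite{PS} are the independence estimate $\prod_{i\in X}\theta_{\{i\}}$ and the frequency of $X$ in a sample. Each sums to at most $L^z/z!$, so each has total absolute error $\bigO(L^z)$ on every $L$-bounded data set. On real data, \cite{PS} found maxent to be several times more accurate than both, on triples that occur at least $30$ times. \Cref{thm:error} shows that over all triples it can be less accurate than both by a factor of order $\sqrt{n/L}$.

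The lower bounds for triples do not rely on triples that violate the assumption of the main theorem of~\cite{PS}. In \Cref{prop:triples} we obtain the exponents $4/3$ and $1/2$ from triples that all satisfy it. These lower bounds therefore apply to every formula that approximates maxent within a constant factor under that assumption.

{\bf Overview.}
\Cref{sec:prel} collects facts about the exponent. In \Cref{sec:chains,sec:ent} we bound each maxent estimate in terms of a product of confidences of association rules, which yields the upper bounds and the algorithm. \Cref{sec:lower} constructs the matching data sets and completes the proofs.

\subsection{Related work}\label{sec:rel}

Inference by maximum entropy is due to Jaynes~\cite{Jaynes}. Models fitted separately to each itemset or query were used by Meo~\cite{Meo} to measure dependence, by Pavlov, Mannila and Smyth~\cite{PMS} to answer queries, and by Tatti~\cite{Tatti} to rank itemsets. Tatti considers both $d=2$ and $d=z-1$. The simplest formula in~\cite{PS}, a product of three confidences, coincides with Kirkwood's superposition approximation~\cite{Kirkwood}. Stability of a single maxent distribution is studied in~\cite{SV}, and false positives caused by sampling in~\cite{RV}. The false positives counted here have neither cause.

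The closest earlier result is that of Geerts, Goethals and Van den Bussche~\cite{GGV}. They use the Kruskal--Katona theorem to bound the number of \emph{candidates}, that is, $z$-sets all of whose $d$-subsets are frequent. With $M$ frequent $d$-sets there are $\bigO(M^{z/d})$ candidates, and this is tight. Every reported itemset is a candidate and $M=\bigO(L^d/\Delta)$, so $\bigO(L^z\Delta^{-z/d})$ itemsets are reported. Worst-case optimal join algorithms~\cite{NPRR} list the candidates within the same bound. We know of no better earlier upper bound, and of no earlier lower bound that is superlinear in $1/\Delta$.

{\bf Comparisons.}
The candidate bound uses only that an estimate is at most the frequency of each subset. We also use the first-order condition for maximum entropy, and get a strictly smaller exponent for every $z$ and $d$. Several of our tools are borrowed. Products of confidences are the estimates of Bayesian networks, which for $d=2$ are forests as in Chow and Liu~\cite{CL}. Averaging over orderings is the argument behind Han's inequalities~\cite{Han}, and the passage to a polynomial in one variable is symmetrization in the sense of~\cite{MP}. The idea of turning an information inequality into a listing algorithm, in particular by thresholding products of conditional weights, appears in work on joins by Abo Khamis, Ngo and Suciu~\cite{PANDA,PANDAX}. Reed--Solomon codes are the standard extremal examples for symmetric entropy inequalities.

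\section{Upper bounds on estimates of itemsets}\label{sec:upper}

\subsection{Preliminaries}\label{sec:prel}

Write $[t]=\{1,\dots,t\}$. The numbers $b_j$ describe polynomial extrapolation. Let $u$ be a polynomial of degree at most $d$. Its increment $u(r)-u(r-1)$ has degree less than $d$, so it equals its Lagrange interpolant on $[d]$. Summing over $r=d+1,\dots,z$ gives
\begin{equation}\label{eq:extra}
u(z)-u(d)=-\sum_{j=1}^d b_j\,\big(u(j)-u(j-1)\big).
\end{equation}

\begin{lemma}\label{lem:alpha}
We have $B_d=-h$, $b_d<0$ and $B_{d-1}>0$. Moreover $1<\alpha<z/d$ and $\alpha\ge(z-1)/d$.
\end{lemma}
\begin{proof}
Taking $u(r)=r$ and $u(r)=\binom rd$ in \eqref{eq:extra} gives $B_d=-h$ and $b_d=1-\binom zd$. By Vandermonde's identity $\binom zd=\sum_i\binom di\binom hi$, so
\[ B_{d-1}=\binom zd-1-h\ \ge\ (d-1)h+\binom d2\binom h2>0 . \]
All fractions in \eqref{eq:alpha} are less than $z/d$, and those of the second kind exceed $1$. The one of the second kind with $j=d-1$ is at least $(z-1)/d$ if and only if $dB_{d-1}\ge(d-1)h(h-1)$. This holds because $d\binom d2\binom h2=\frac{d^2}{4}(d-1)h(h-1)$ and $d\ge2$.
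\qed\end{proof}

\begin{proof}(\Cref{cor:closed})
For $d=2$ only $j=1$ occurs in \eqref{eq:alpha}, with $b_1=B_1=h(h+1)/2$. The second fraction is the larger one, and it equals $\frac{z-1}2+\frac1z$.

For $d=z-1$, \eqref{eq:b} becomes
\begin{equation}\label{eq:bfull}
b_j=(-1)^{z-j}\binom{z-1}{j-1},\qquad B_j=(-1)^{z-j}\binom{z-2}{j-1}.
\end{equation}
Both are positive exactly when $i=z-j$ is even, and then $2\le i\le z-1$. The two fractions in \eqref{eq:alpha} equal $1+1/(z-1+\gamma)$, where $\gamma$ is respectively
\[ \gamma'_i=\frac{z}{b_j-1}=\frac{z}{\binom{z-1}{i}-1}\qquad\text{and}\qquad \gamma''_i=\frac{j}{B_j}=\frac{z-1}{\binom{z-1}{i-1}} , \]
with $z/0=\infty$. We need the least of these values. If $z\not\equiv1\pmod4$, then $W=\binom{z-1}{i-1}$ for some even $i$ in the range, and the least value is $(z-1)/W$. If $z\equiv1\pmod4$, then $\min_i\gamma'_i=z/(W-1)$. The neighbours of the central binomial coefficient equal $W(z-1)/(z+1)$, so $\min_i\gamma''_i=(z+1)/W$. Since $W\ge z+1$ for $z\ge5$, the least value is $z/(W-1)$. Substituting gives the stated formulas.
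\qed\end{proof}

\subsection{Estimation by chains of association rules}\label{sec:chains}

For $i\notin S$, the \emph{confidence} of the rule $S\Rightarrow i$ is $\conf(i\mid S)=\theta_{S\cup\{i\}}/\theta_S$, or $0$ if $\theta_S=0$. In an $L$-bounded data set,
\begin{equation}\label{eq:conf}
\sum_{i\notin S}\conf(i\mid S)\le L .
\end{equation}
A \emph{shape} of length $y$ is a sequence $\sigma=(P_1,\dots,P_y)$ with $P_t\subseteq[t-1]$ and $|P_t|<d$. There are $\bigO(1)$ shapes of length $z$. For distinct items $x_1,\dots,x_t$ with $t\le y$, define the \emph{chain estimate}
\[ R_\sigma(x_1,\dots,x_t)=\prod_{r=1}^t\conf\big(x_r\mid\{x_i: i\in P_r\}\big). \]
Unlike maxent estimates, chain estimates have a bounded sum. Summing out $x_t,x_{t-1},\dots$ in turn by \eqref{eq:conf}, we get
\begin{equation}\label{eq:budget}
\sum_{x_2,\dots,x_t}R_\sigma(x_1,\dots,x_t)\le\theta_{\{x_1\}}L^{t-1},\qquad
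\sum_{x_1,\dots,x_t}R_\sigma(x_1,\dots,x_t)\le L^{t}.
\end{equation}

Let $Y$ be an itemset of size at least $d$ whose $d$-subsets all have positive frequency. For $0\le j\le d$, let $w_j(Y)$ be the average of $-\ln\theta_S$ over the $j$-subsets $S$ of $Y$, so that $w_0(Y)=0$. For $j\in[d]$ put
\[ \delta_j(Y)=w_j(Y)-w_{j-1}(Y). \]
This is the average of $-\ln\conf(i\mid S)$ over all $S\subset Y$ of size $j-1$ and $i\in Y\setminus S$.

\begin{lemma}\label{lem:random}
Let $Y$ be as above and $y=|Y|$. Let $\kappa_1,\dots,\kappa_d\ge0$ have sum $y$ and satisfy $\kappa_1+\dots+\kappa_j\ge j$ for all $j\in[d]$. Then there is a random shape $\sigma$ of length $y$ such that, for an independent uniformly random ordering $x$ of $Y$,
\[ \E\big[-\ln R_\sigma(x)\big]=\sum_{j=1}^d\kappa_j\,\delta_j(Y). \]
\end{lemma}
\begin{proof}
Cut $(0,y]$ into consecutive intervals of lengths $\kappa_1,\dots,\kappa_d$, each closed on the right. For each $t\in[y]$ pick a uniform point in $(t-1,t]$, and let $j_t$ be the index of the interval containing it. For $t\le d$ the first $t$ intervals cover $(0,t]$. Hence $j_t\le\min(t,d)$ for all $t$, and $P_t=[j_t-1]$ defines a shape. Given the shape, factor number $t$ contributes $\delta_{j_t}(Y)$ to the expectation. The expected number of $t$ with $j_t=j$ is $\kappa_j$.
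\qed\end{proof}

\subsection{Maximum entropy compared with chains}\label{sec:ent}

{\bf High-level description.}
Consider a triple $\{1,2,3\}$ in which all confidences are small. Its estimate $\theta^m$ is at most each of $\theta_{12},\theta_{13},\theta_{23}$. Up to a constant factor it is also at most $\theta_{12}\theta_{13}\theta_{23}/(\theta_1\theta_2\theta_3)$. The product of these four bounds is
\[ \frac{\theta_{12}\theta_{13}}{\theta_1}\cdot\frac{\theta_{12}\theta_{23}}{\theta_2}\cdot\frac{\theta_{13}\theta_{23}}{\theta_3}, \]
which is a product of three chain estimates. So one of them is $\Omega((\theta^m)^{4/3})$, and \eqref{eq:budget} finishes the argument. In general we combine the same two kinds of bounds, with weights chosen so that \Cref{lem:random} applies. Itemsets that contain a rule of high confidence are handled separately.

\subsubsection{Bounding a single estimate}
Call a $z$-set $X$ \emph{sparse} if $\conf(i\mid S)\le 1/(2z)$ for all $S\subset X$ with $|S|<d$ and all $i\in X\setminus S$. The set $S$ may be empty.

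\begin{lemma}\label{lem:sparse}
If $X$ is sparse and $\theta^m_X>0$, then for every $\mu\in[0,1]$,
\[ -\ln\theta^m_X\ \ge\ \sum_{j=1}^d(1-\mu b_j)\,\delta_j(X)-\bigO(1). \]
\end{lemma}
\begin{proof}
The right side is affine in $\mu$, so it suffices to treat $\mu=0$ and $\mu=1$. Every $S\subset X$ with $|S|\le d$ has $\theta_S\ge\theta^m_X>0$. Thus $w_j=w_j(X)$ is defined and $-\ln\theta^m_X\ge w_d=\sum_j\delta_j(X)$. This is the case $\mu=0$.

For $\mu=1$ write $p=p_X$. By the union bound and sparseness,
\begin{equation}\label{eq:cells}
\theta_S\ \ge\ p(S)\ \ge\ \theta_S-\sum_{i\in X\setminus S}\theta_{S\cup\{i\}}\ \ge\ \theta_S/2\qquad\text{for }|S|<d .
\end{equation}
Let $\lambda_0,\dots,\lambda_d$ be the Lagrange weights for which $u(z)=\sum_j\lambda_ju(j)$ whenever $\deg u\le d$. Taking $u(r)=\binom rd$ shows that $\lambda_d>0$. Define a vector $v$ on the subsets of $X$ by
\[ v(X)=-1,\qquad v(T)=\lambda_{|T|}\Big/\binom z{|T|}\ \text{ for }|T|\le d,\qquad v(T)=0\ \text{ otherwise.} \]
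A fixed set $S$ of size $s\le d$ lies in a fraction $\binom js/\binom zs$ of the $j$-subsets of $X$. Therefore
\[ \sum_{T\supseteq S}v(T)=\sum_{j=0}^d\lambda_j\frac{\binom js}{\binom zs}-1=0 . \]
The vector $v$ is negative only at $X$ and at sets of size less than $d$, where $p$ is positive. So for small $t>0$, the vector $p+tv$ is a distribution that satisfies the same constraints as $p$.

The right derivative of its entropy at $t=0$ is $-\sum_Tv(T)\ln p(T)$, understood as $+\infty$ if $p$ vanishes on a $d$-set. Since $p$ maximizes entropy, this derivative is at most $0$. That is,
\[ -\ln p(X)\ \ge\ \sum_{j=0}^d\lambda_j\,\bar w_j, \]
where $\bar w_j$ is the average of $-\ln p(T)$ over the $j$-subsets of $X$. By \eqref{eq:cells} we have $|\bar w_j-w_j|\le\ln2$ for $j<d$. Also $\bar w_d\ge w_d$ and $\lambda_d>0$. Hence $-\ln p(X)\ge\sum_j\lambda_jw_j-\bigO(1)$.

Finally, let $u$ be the polynomial of degree at most $d$ with $u(j)=w_j$ for $0\le j\le d$. By \eqref{eq:extra},
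\[ \sum_j\lambda_jw_j=u(z)=w_d-\sum_jb_j\delta_j(X)=\sum_j(1-b_j)\,\delta_j(X), \]
which proves the case $\mu=1$.
\qed\end{proof}

\begin{lemma}\label{lem:dense}
If $X$ is not sparse and $\theta^m_X>0$, then some shape $\sigma$ and ordering $x$ of $X$ satisfy $(\theta^m_X)^{(z-1)/d}\le 2z\,R_\sigma(x)$.
\end{lemma}
\begin{proof}
Choose $S\subset X$ with $|S|<d$ and $i\in X\setminus S$ such that $\conf(i\mid S)>1/(2z)$. Apply \Cref{lem:random} to $Y=X\setminus\{i\}$ with all $\kappa_j=(z-1)/d\ge1$. The expectation there is $\frac{z-1}{d}w_d(Y)\le-\frac{z-1}{d}\ln\theta^m_X$. So some chain estimate of $Y$ is at least $(\theta^m_X)^{(z-1)/d}$. Append the item $i$, and let $P_z$ be the set of positions of $S$.
\qed\end{proof}

\begin{lemma}\label{lem:key}
There is a constant $C=C(z)$ such that every $z$-set $X$, in any data set, has an ordering $x$ and a shape $\sigma$ with
\[ (\theta^m_X)^{\alpha}\le C\,R_\sigma(x). \]
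\end{lemma}
\begin{proof}
We may assume that $\theta^m_X>0$. If $X$ is not sparse, use \Cref{lem:dense} and $\alpha\ge(z-1)/d$. Otherwise put
\[ \nu=\frac{z-d\alpha}{h},\qquad \kappa_j=\alpha-\nu b_j . \]
By \Cref{lem:alpha} we have $0<\nu<1<\alpha$ and $\sum_j\kappa_j=d\alpha+\nu h=z$. We check the other conditions of \Cref{lem:random}. If $b_j\le0$ then $\kappa_j\ge0$, and if $B_j\le0$ then $\kappa_1+\dots+\kappa_j\ge j\alpha\ge j$. In the remaining cases the definition \eqref{eq:alpha} gives
\begin{align*}
h\kappa_j&=\alpha(db_j+h)-zb_j\ \ge\ 0 &&\text{if }b_j>0,\\
h(\kappa_1+\dots+\kappa_j-j)&=\alpha(dB_j+jh)-(zB_j+jh)\ \ge\ 0 &&\text{if }B_j>0.
\end{align*}
Now \Cref{lem:sparse} with $\mu=\nu/\alpha$, followed by \Cref{lem:random}, yields
\[ -\alpha\ln\theta^m_X\ \ge\ \sum_j\kappa_j\delta_j(X)-\bigO(1)=\E\big[-\ln R_\sigma(x)\big]-\bigO(1). \]
Choose an outcome $(\sigma,x)$ whose value is at most the expectation.
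\qed\end{proof}

A different choice of weights bounds the sum of the estimates themselves.

\begin{lemma}\label{lem:mass}
Let $d=z-1$, and let $\beta$ be as in \Cref{thm:error}. Every $L$-bounded data set on $n$ items satisfies $\sum_X\theta^m_X=\bigO(L^z(n/L)^\beta)$.
\end{lemma}
\begin{proof}
We claim that each $X$ with $\theta^m_X>0$ has an ordering $x$ and a shape $\sigma$ with
\begin{equation}\label{eq:masschain}
\theta^m_X=\bigO\big(R_\sigma(x)\,\theta_{\{x_1\}}^{-\beta}\big).
\end{equation}
If $X$ is not sparse, this follows from \Cref{lem:dense}, because $(z-1)/d=1$.

If $X$ is sparse, put $\kappa_1=1-b_1/b^*+\beta$ and $\kappa_j=1-b_j/b^*$ for $j\ge2$. By \eqref{eq:bfull} we have $b_j\le b^*$, so all $\kappa_j\ge0$. Their sum is $d+1/b^*+\beta=z$. Their partial sums are $j+(b^*-1-B_j)/b^*$, so we need $B_j\le b^*-1$. For $j=1$ this holds since $B_1\le1$. For $j\ge2$ and $B_j>0$ it holds since $B_j<b_j$ are integers. Thus \Cref{lem:random} applies, and \Cref{lem:sparse} with $\mu=1/b^*$ gives
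\begin{align*}
-\ln\theta^m_X&\ge\sum_j\kappa_j\delta_j(X)-\beta\delta_1(X)-\bigO(1)\\
&=\E\Big[-\ln\big(R_\sigma(x)\,\theta_{\{x_1\}}^{-\beta}\big)\Big]-\bigO(1).
\end{align*}
This proves \eqref{eq:masschain}.

Summing over shapes and tuples with \eqref{eq:budget}, we get $\sum_X\theta^m_X=\bigO\big(L^{z-1}\sum_i\theta_{\{i\}}^{1-\beta}\big)$. Since $\sum_i\theta_{\{i\}}\le L$, concavity gives $\sum_i\theta_{\{i\}}^{1-\beta}\le n^\beta L^{1-\beta}$.
\qed\end{proof}

\subsubsection{Listing the reported itemsets}
\Cref{lem:key} also tells us where to search.

\begin{lemma}\label{lem:list}
In the setting of \Cref{thm:main}(c), the reported itemsets can be listed in $\bigO(L^z\Delta^{-\alpha})$ steps.
\end{lemma}
\begin{proof}
The input table has $\bigO(L^d/\Delta)$ entries. For each $S$ in it with $|S|<d$, including $\emptyset$, list the items $i\notin S$ for which $S\cup\{i\}$ is in the table, by decreasing $\conf(i\mid S)$. Sorting fits within the bound because $d<z$ and $\alpha>1$.

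Put $\eta=\Delta^\alpha/C$. For each shape $\sigma$ of length $z$, run a depth-first search over tuples. To extend $(x_1,\dots,x_{t-1})$, scan the list of $\{x_i:i\in P_t\}$ if that set is in the table. Skip items already used, and stop as soon as $R_\sigma(x_1,\dots,x_t)<\eta$. When a tuple has length $z$, look up the subsets of size at most $d$ of its itemset $X$. If all are present and $\theta^m_X\ge\Delta$, output $X$ unless it has been output before.

By \eqref{eq:budget}, a search visits at most $L^t/\eta$ tuples of length $t$. Each costs $\bigO(1)$ steps apart from the visits to its children, which gives the stated bound.

If $X$ is reported, all its subsets of size at most $d$ are in the table, and \Cref{lem:key} gives $\sigma$ and $x$ with $R_\sigma(x)\ge\eta$. Confidences are at most $1$, so every prefix of $x$ also has chain estimate at least $\eta$. Hence the search reaches $x$.
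\qed\end{proof}

For $d=z-1$, the test $\theta^m_X\ge\Delta$ itself takes $\bigO(1)$ arithmetic operations. The feasible distributions form a segment parametrized by the probability of $X$, and entropy is strictly concave on it. One compares $\Delta$ with the endpoints. If it lies strictly between them, one finds the sign of the derivative of the entropy at $\Delta$, which amounts to comparing two products of $2^{z-1}$ probabilities.

\section{Worst-case data sets}\label{sec:lower}

{\bf Overview of constructions.}
We first choose a symmetric maxent distribution on $z$ items, under which the full set is about as likely as a $d$-subset. We then build a data set, with transactions of at most $d$ items, in which many $z$-sets have exactly the subset frequencies of that distribution. Their maxent estimates are then known without solving any equation.

\subsection{Itemsets of any size}\label{sec:general}

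There is one construction for each fraction in \eqref{eq:alpha}. It is specified by a set $J$ and a code dimension $k$:
\begin{itemize}
\item \emph{Padded type:} $b_j>0$, $J=\{j\}$ and $k=0$.
\item \emph{Coded type:} $B_j>0$, $J=[j]$ and $k=j$.
\end{itemize}
In both cases $j<d$, by \Cref{lem:alpha}. Put
\[ a=h\Big/\sum_{i\in J}b_i>0,\qquad U=d+a|J| . \]
Then $(z+ak)/U$ is the corresponding fraction in \eqref{eq:alpha}.

Let $u$ be the polynomial of degree at most $d$ with $u(0)=0$ whose increments $e_r=u(r)-u(r-1)$ are $1+a$ for $r\in J$ and $1$ for $r\in[d]\setminus J$.

\begin{lemma}\label{lem:profile}
We have $u(z)=u(d)=U$. Moreover $u(r)\ge u(i)$ for all integers $i,r$ with $0\le i\le d$ and $i\le r\le z$.
\end{lemma}
\begin{proof}
Clearly $u(d)=U$, and \eqref{eq:extra} gives $u(z)-u(d)=-B_d-a\sum_{i\in J}b_i=0$. Since $u$ increases on $0,\dots,d$, it remains to show that $u(r)\ge u(d)$ for $d\le r\le z$.

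The polynomial $\psi(r)=u(r)-2u(r-1)+u(r-2)$ has degree at most $d-2$, and $\psi(j+1)=-a\ne0$. It has $d-2$ distinct roots in the interval $[2,d]$. Indeed, if $J=[j]$ it vanishes at all integers of that interval except $j+1$. If $J=\{j\}$ with $j\ge2$, it vanishes at all of them except $j$ and $j+1$, and it changes sign between these two.

So $\psi$ has no root greater than $d$, and the sequence $e_d,e_{d+1},\dots,e_z$ is monotone. It decreases, because $e_d=1$ and $e_{d+1}+\dots+e_z=0$. Thus the sequence $u(d),\dots,u(z)$ is concave with equal end values, and the claim follows.
\qed\end{proof}

\begin{lemma}\label{lem:data}
For either type there is an integer $\rho\ge1$ with the following property. For every sufficiently large power $N$ of $2^\rho$ and every $L\ge d$, there is an $L$-bounded data set in which $\Omega(L^zN^{z+ak})$ sets $X$ of size $z$ satisfy
\[ \theta_X=0\qquad\text{and}\qquad\theta^m_X\ge2^{-z}N^{-U}. \]
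It uses $\bigO(LN)$ items in the padded type and $\bigO(LN^{1+a})$ items in the coded type.
\end{lemma}
\begin{proof}
The numbers $a,u(0),\dots,u(z)$ are rational. Let $\rho$ be a common denominator.

\emph{The distribution.}
For $T\subseteq[z]$ let $\pi(T)=N^{-u(|T|)}/Z$, where $Z$ is the normalizing sum. All these probabilities are rational. The function $\ln\pi(T)$ is a linear combination of the $\binom{|T|}{i}$ with $i\le d$, and hence of the indicators of $S\subseteq T$ with $|S|\le d$. If a distribution $p$ gives these events the same probabilities as $\pi$ does, then by Gibbs' inequality its entropy is at most
\[ -\sum_Tp(T)\ln\pi(T)=-\sum_T\pi(T)\ln\pi(T), \]
with equality only for $p=\pi$. So $\pi$ is the maxent distribution for its own frequencies.

For $0\le i\le d$, let $\varphi_i$ be the probability under $\pi$ of containing a given $i$-set. \Cref{lem:profile} gives $N^{-u(i)}\le Z\varphi_i\le2^zN^{-u(i)}$. In particular $Z\le 2^z$, and
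\begin{equation}\label{eq:ratio}
\pi([z])\ge2^{-z}N^{-U},\qquad \varphi_{i-1}/\varphi_i\ge2^{-z}N^{e_i}\quad\text{for }i\in[d].
\end{equation}

\emph{The itemsets.}
Let $s=\lfloor N/(z2^z)\rfloor$ and $q=N^a$. Then $q$ is a power of two, and for large $N$ we can fix distinct elements $\xi_1,\dots,\xi_z$ of the field $\mathbb{F}_q$. Let $\mathcal H$ consist of the sets
\[ \big\{(t,f(\xi_t),c_t):t\in[z]\big\}, \]
where $c_1,\dots,c_z\in[s]$ and $f$ is a polynomial over $\mathbb{F}_q$ of degree less than $k$. For $k=0$ this means $f=0$. We have $|\mathcal H|=q^ks^z=\Omega(N^{z+ak})$. The items are the elements of these sets. There are $zs$ of them if $k=0$, and $zqs$ otherwise.

Let $\mathcal K$ be the family of all sets of size at most $d$ that are contained in a member of $\mathcal H$. Let $i\in[d]$ and let $S\in\mathcal K$ have size $i-1$. We count the $i$-sets of $\mathcal K$ that contain $S$. If $i\le k$ there are at most $zqs$, and in this case $q=N^{e_i-1}$. If $i>k$ then $S$ determines $f$, so there are at most $zs$. By \eqref{eq:ratio}, in both cases the number is at most
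\begin{equation}\label{eq:degree}
zs\,N^{e_i-1}\le2^{-z}N^{e_i}\le\varphi_{i-1}/\varphi_i .
\end{equation}

\emph{The transactions.}
Define weights on $\mathcal K$, in order of decreasing size, by
\[ \omega(S)=\varphi_{|S|}-\sum_{T\in\mathcal K,\ T\supsetneq S}\omega(T). \]
Thus the members of $\mathcal K$ that contain $S$ have total weight $\varphi_{|S|}$. We show by downward induction that the weights are nonnegative. A $d$-set has weight $\varphi_d$. If $|S|=i-1$, then each proper superset of $S$ in $\mathcal K$ contains one of the $i$-sets counted in \eqref{eq:degree}. So these supersets have total weight at most $(\varphi_{i-1}/\varphi_i)\,\varphi_i=\varphi_{i-1}$, and $\omega(S)\ge0$.

The weights are rational and sum to $\varphi_0=1$. Hence there is a data set in which each $S\in\mathcal K$ makes up a fraction $\omega(S)$ of the transactions. It is $d$-bounded, and $\theta_S=\varphi_{|S|}$ for all $S\in\mathcal K$. Every $X\in\mathcal H$ therefore has $\theta_X=0$ and $\theta^m_X=\pi([z])$.

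\emph{Longer transactions.}
Replace each item by $\lfloor L/d\rfloor$ copies that always occur together. The data set is now $L$-bounded. Choosing one copy of each item of $X\in\mathcal H$ gives $\lfloor L/d\rfloor^z=\Omega(L^z)$ itemsets with the same frequency and the same estimate as $X$.
\qed\end{proof}

\begin{proof}(\Cref{thm:main})
For (a), sum the inequality of \Cref{lem:key} over $X$, and apply \eqref{eq:budget} to each of the $\bigO(1)$ shapes.

For (b), choose the type and the index $j$ that attain the maximum in \eqref{eq:alpha}, so that $z+ak=\alpha U$. Let $N$ be the largest power of $2^\rho$ with $2^{-z}N^{-U}\ge\Delta$. Then $N=\Theta(\Delta^{-1/U})$, and \Cref{lem:data} gives $\Omega(L^z\Delta^{-\alpha})$ reported itemsets of frequency zero.

Part (c) is \Cref{lem:list}.
\qed\end{proof}

\begin{proof}(\Cref{thm:error})
The upper bound follows from \Cref{lem:mass} and $\sum_X\theta_X\le\binom Lz$.

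The data set of \Cref{lem:data} has total error $\Omega(L^zN^{z+ak-U})$. We take $N$ as large as $n$ items allow, and leave the remaining items unused. For $z=3$ use the coded type with $j=1$. Then $a=k=1$ and $U=3$, so $z+ak-U=1$ and $N=\Theta(\sqrt{n/L})$. For $z\ge4$, \eqref{eq:bfull} gives an index $j$ with $b_j=b^*$, and we use the padded type. Then $a=1/b^*$, so $z+ak-U=\beta$ and $N=\Theta(n/L)$.
\qed\end{proof}

\subsection{Low-support triples}\label{sec:triples}

The main theorem of~\cite{PS} assumes that, for a small $\varepsilon$, the maxent distribution of the triple $X$ satisfies
\begin{equation}\label{eq:assume}
p_X(X)\le\varepsilon\,p_X(T)\qquad\text{for all }T\subsetneq X .
\end{equation}
It concludes that $\theta^m_X$ is close to the formula $\tilde p$, which is the product of the probabilities of the four even-sized subsets of $X$, divided by the product of those of the three singletons. We return to the query logs of \Cref{sec:example} to show that \eqref{eq:assume} does not lower the exponents.

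\begin{proposition}\label{prop:triples}
Fix $\varepsilon\in(0,1]$ and let $s$ be sufficiently large. Take $g=\lfloor\varepsilon s/10\rfloor$ disjoint topics of $s$ items, and one transaction for each pair of items from a common topic. Then every triple $X$ within a topic has $\theta_X=0$, satisfies \eqref{eq:assume}, and has
\[ \frac{1}{16(s-1)^3}\le\theta^m_X\le\frac{8}{(s-1)^3}. \]
\end{proposition}
\begin{proof}
Each item has frequency $f_1=2/(gs)$, and each pair within a topic has frequency $f_2=f_1/(s-1)$. A feasible distribution that gives $X$ probability $t$ gives probability $f_2-t$ to each pair, $f_1-2f_2+t$ to each singleton, and $1-3f_1+3f_2-t$ to $\emptyset$. For large $s$ the feasible range is $0\le t\le f_2$. The derivative of the entropy tends to $+\infty$ and $-\infty$ at the two ends, so it vanishes at $t=\theta^m_X$. This means that
\[ t\,(f_1-2f_2+t)^3=(f_2-t)^3\,(1-3f_1+3f_2-t). \]
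For large $s$ the singleton probability lies in $[f_1/2,f_1]$, and that of $\emptyset$ lies in $[1/2,1]$. Hence $t\le8(f_2/f_1)^3=8/(s-1)^3$, and so
\[ t/f_2\le4gs/(s-1)^2\le\varepsilon/2 . \]
It follows that $f_2-t\ge f_2/2$, and the equation now gives $t\ge(f_2/f_1)^3/16$. All seven proper subsets have probability at least $f_2/2$, which gives \eqref{eq:assume}.
\qed\end{proof}

With constants depending on $\varepsilon$, this data set has $n=\Theta(s^2)$ items, $\Theta(s^3)$ transactions, and $\Theta(s^4)$ triples within topics. Consider any estimator that returns at least a fixed fraction of $\theta^m_X$ whenever \eqref{eq:assume} holds. At a suitable threshold $\Delta=\Theta(s^{-3})$ it reports $\Omega(\Delta^{-4/3})$ triples that never occur, and its total error is $\Omega(\sqrt n)$. The same is true of both explicit formulas of~\cite{PS}. On this data set $\tilde p=(1+o(1))s^{-3}$, and the product of three confidences is $(s-1)^{-3}$.

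\end{document}
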